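# Tilt estimation for a non-rigid pendulum with unsensed joints: exact recovery or power-law decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An IMU and joint encoders determine the tilt of a robot standing on an unsensed ball joint, whatever its motion. We ask which other mechanisms have this property when the sensors are ideal and only the kinematics is modelled. For every mechanism with a compact semialgebraic model and any number of IMUs, there are just two possibilities. Either tilt is recovered exactly in a fixed time on every motion, or the best worst-case error after a time $T$ has order $T^{-\nu}$ for a rational $\nu\ge2$. One finite-memory estimator attains the optimal order in both cases. We then consider one IMU behind a chain of unsensed, freely turning hinges with distinct consecutive axes. Three hinges allow exact recovery under an explicit generic condition. With four or more hinges the optimal order is $T^{-2}$, unless the axes are all concurrent or all vertical.

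## I. Introduction

A balancing robot needs to know the vertical, and an accelerometer cannot tell gravity from acceleration. Contact with the ground can remove the ambiguity. Benallegue, Benallegue and Chitour [1] showed this for a robot attached to the ground by an unsensed ball joint, called the pivot. The pivot turns gyrometer and encoder readings into a linear velocity, and their observer converges without any assumption on the motion.

Real robots have more unsensed freedom than one pivot. Ankles and hips deform, and the axes of a compliant joint need not meet. The linear velocity is then no longer a function of the readings. Known observability results for kinematic chains impose conditions on the motion [7], [8], and a balance controller cannot be relied on to satisfy them.

In this paper we study what can be guaranteed on *every* motion, with ideal sensors and a purely kinematic model.

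(i) Every compact semialgebraic mechanism either allows exact recovery of tilt in finite time or forces a power-law worst-case error on all estimators. A geometric criterion decides between the two.

(ii) One IMU recovers tilt exactly, on an arbitrarily short window, behind a generic chain of three unsensed hinges.

(iii) Behind four or more freely turning hinges with distinct consecutive axes, no estimator improves on the order $T^{-2}$. The only exceptions are chains with concurrent axes, which form a pivot, and chains with vertical axes, which cannot tilt.

The idea is that two motions with equal measurements differ by a constant rotation and a uniformly accelerated translation. Estimation therefore reduces to finding the parabolas along which a certain linkage can translate. For hinge chains we study these at complex infinity, in the spirit of bond theory [15].

Section II gives the model and Section III the estimator. Section IV proves the three results, Section V treats examples, and Section VI discusses earlier work and the limits of the results.

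## II. Problem statement

The configuration $q$ of the mechanism ranges over a nonempty compact semialgebraic set $X$, that is, one described by finitely many polynomial equations and inequalities. With angles represented by their cosines and sines, this covers hinges, ball joints, bounded sliders, closed loops and joint limits. Three kinds of continuous semialgebraic maps are given on $X$:

- the poses $G_i(q)=(R_i(q),p_i(q))\in SE(3)$ of the IMUs in the world frame, for $i=1,\dots,m$;
- the encoder readings $\eta(q)$;
- the unknown constants $\lambda(q)$, such as uncalibrated lengths.

The last two may be absent. We count the entries of the poses among the coordinates of $q$.

A *motion* is a continuous curve in $X$ along which $\lambda$ is constant and the poses are $C^2$. No model of the forces is assumed. The measurements are $\eta(q(t))$ and the gyrometer and accelerometer signals
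$$
S(y_{g,i})=R_i^T\dot R_i,\qquad y_{a,i}=R_i^T(\ddot p_i+g_0e_z). \tag{1}
$$
Here $S$ is the skew-symmetric operator, $g_0$ the gravity constant and $e_z$ the upward unit vector.

The tilt of IMU $i$ is $\gamma_i=R_i^Te_z$. An *estimator* is any map from past measurements to vectors $\hat\gamma_i$, and its error is $\max_i\|\hat\gamma_i-\gamma_i\|$. In [1] there is one IMU, and its tilt gives that of the pivot through the encoders.

## III. State estimator

### A. State definition

Fix a window length $T>0$ and an integer $N\ge1$, and set $\tau_k=-kT/N$ for $k=0,\dots,N$. At time $t$, integrate in the variable $\tau$
$$
\dot U_i=U_iS(y_{g,i}(t+\tau)),\qquad \ddot r_i=U_i\,y_{a,i}(t+\tau),
$$
with $U_i(0)=I$ and $r_i(0)=\dot r_i(0)=0$. The state of the estimator consists of the finitely many data
$$
U_{ik}=U_i(\tau_k),\qquad r_{ik}=r_i(\tau_k),\qquad \eta_k=\eta(q(t+\tau_k)). \tag{2}
$$
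By (1), the true motion satisfies
$$
\begin{aligned}
R_i(t+\tau_k)&=R_i(t)U_{ik},\\
p_i(t+\tau_k)&=p_i(t)+\tau_k\dot p_i(t)+R_i(t)r_{ik}-\tfrac12g_0\tau_k^2e_z .
\end{aligned} \tag{3}
$$

### B. State-observer and error dynamics

The estimator chooses configurations $\hat q_0,\dots,\hat q_N\in X$ with a common value of $\lambda$, and vectors $\hat v_i$. It minimizes the largest norm among the residuals
$$
\begin{gathered}
\eta(\hat q_k)-\eta_k,\qquad R_i(\hat q_k)-R_i(\hat q_0)U_{ik},\\
p_i(\hat q_k)-p_i(\hat q_0)-\tau_k\hat v_i-R_i(\hat q_0)r_{ik}+\tfrac12g_0\tau_k^2e_z .
\end{gathered} \tag{4}
$$
A minimizer exists, since $X$ is compact and the cost is coercive in the $\hat v_i$. The output is $\hat\gamma_i=R_i(\hat q_0)^Te_z$, for any minimizer. It is enough to solve (4) at intervals of $T/N$. In between, the propagation $\dot{\hat\gamma}_i=-S(y_{g,i})\hat\gamma_i$ preserves the error.

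Consider now two motions $q,q'$. Their gyrometer signals agree exactly when $R_i'=Q_iR_i$ for constant rotations $Q_i$. Their accelerometer signals then agree exactly when $x_i=p_i'-Q_ip_i$ satisfies
$$
\ddot x_i=g_0(Q_ie_z-e_z). \tag{5}
$$
We call a family $h(t)=(Q_i,x_i(t))_{i\le m}$ satisfying (5) an *arc*, and we call $|h|=\max_i\|Q_ie_z-e_z\|$ its *gap*. The inertial measurements of the two motions thus agree if and only if $G_i(q'(t))=h_i(t)G_i(q(t))$ for an arc $h$. Their tilts then differ by $|h|$ at all times.

For an arc $h$ and two values $\lambda,\lambda'$ of the constants, let $I(h,\lambda,\lambda')$ be the set of $t\in\mathbb R$ for which there are $q,q'\in X$ with
$$
\lambda(q)=\lambda,\quad\lambda(q')=\lambda',\quad\eta(q)=\eta(q'),\quad G_i(q')=h_i(t)G_i(q)\ \text{ for all } i. \tag{6}
$$
Define the nonincreasing function
$$
\rho(T)=\sup\{|h| : [0,T]\subset I(h,\lambda,\lambda')\text{ for some }\lambda,\lambda'\}. \tag{7}
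$$
It depends only on the geometry of the mechanism and on $g_0$. A time shift of an arc is an arc, so any interval of length $T$ may replace $[0,T]$ in (7).

## IV. Stability analysis

### A. Exact recovery or power-law decay

We use four standard facts of real algebraic geometry [13], [14].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Sentences with rational coefficients are decidable.
- **(F2)** In a semialgebraic family of sets, the number of connected components is bounded. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F3)** A semialgebraic function of one variable is $C^3$ outside a finite set. At infinity it either vanishes identically or is equivalent to a nonzero multiple of a rational power.
- **(F4)** Let $f,D$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $D=0$. Then $|f|\le C|D|^\sigma$ for some $C,\sigma>0$.

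**Theorem 1.** *For every mechanism of Section II there are integers $N,K\ge1$ and a constant $C$ with the following properties.*

1. *We have $\rho(T)\le32L/(g_0T^2)$, where $L=\max_{i,q}\|p_i(q)\|$. Either $\rho(T)=0$ for all large $T$, or $\rho(T)\sim cT^{-\nu}$ with $c>0$ and a rational $\nu\ge2$. The alternative is decidable when the model has rational coefficients.*
2. *For every $T>0$, the error of estimator (4) is at most $\rho(T/N)$ on every motion.*
3. *For every $T>0$ there are $C_T,\sigma>0$ such that, if the data (2) have errors of norm at most $\delta\le1$, the error of (4) is at most $\rho(T/N)+C_T\delta^\sigma$ on every motion.*
4. *For every $T>0$ and every estimator, some motion on $[0,T]$ with $\|\dot q\|\le C/T$ and $\|\ddot q\|\le C/T^2$ gives an error of at least $\rho(KT)/4$ at time $T$.*

We call the mechanism *exact* in the first case of item 1 and *slow of order $\nu$* in the second. For an exact mechanism, (4) has zero error once the window is long enough, and for every window if $\rho\equiv0$. For a slow one, the optimal worst-case error has order $T^{-\nu}$. In particular, exponential convergence uniformly over all motions is possible only for exact mechanisms.

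*Proof.* We prove the items in order.

1) For $t\in I(h,\lambda,\lambda')$ we have $\|x_i(t)\|\le2L$. If this set contains $[0,T]$, then
$$
\tfrac14g_0T^2\|Q_ie_z-e_z\|=\|x_i(0)-2x_i(T/2)+x_i(T)\|\le8L .
$$
Arcs are parametrized by $(SO(3)\times\mathbb R^6)^m$, so $\rho$ is semialgebraic by (F1). The alternative follows from (F3). Decidability follows from (F1), since $g_0$ only rescales time.

2) By (F2), choose $N$ so that every set $I(h,\lambda,\lambda')$ has at most $N$ components. Let $q_k=q(t+\tau_k)$ be the true configurations. They have zero cost by (3), and hence so does the minimizer. Define an arc by
$$
Q_i=R_i(\hat q_0)R_i(q_0)^T,\qquad x_i(0)=p_i(\hat q_0)-Q_ip_i(q_0),\qquad \dot x_i(0)=\hat v_i-Q_i\dot p_i(t).
$$
Its gap is the estimation error. Subtracting the two sets of residuals, after rotating the true pose residuals by $Q_i$, shows that the following quantities vanish:
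$$
\eta(\hat q_k)-\eta(q_k),\qquad R_i(\hat q_k)-Q_iR_i(q_k),\qquad p_i(\hat q_k)-Q_ip_i(q_k)-x_i(\tau_k). \tag{8}
$$
So the $N+1$ times $\tau_k$ lie in $I(h,\lambda(q_0),\lambda(\hat q_0))$. Two of them lie in the same component, which therefore contains an interval of length $T/N$. Hence $|h|\le\rho(T/N)$.

3) With perturbed data, the true configurations and the minimizer both have cost at most $\delta$. The largest norm $D$ in (8) is then at most $2\delta$.

Regard $D$ and $|h|$ as functions of the $q_k$, the $\hat q_k$ and the $\dot x_i(0)$, where each of the two sequences has constant $\lambda$. They are continuous and semialgebraic, and the set $\{D\le2\}$ is compact. By the argument of item 2, the function $\max(|h|-\rho(T/N),0)$ vanishes wherever $D=0$. Now apply (F4).

4) By (F2), select a solution $(q,q')$ of (6) as a semialgebraic function of $(h,\lambda,\lambda',t)$. Call $t\in I(h,\lambda,\lambda')$ regular if, near $t$, this selection is defined and $C^3$ in time, and each coordinate of its second and third derivatives has constant sign, possibly zero. The irregular times form a semialgebraic family of sets, which are finite by (F3). Their number therefore has a uniform bound $K_0$. Set $K=4(K_0+1)$.

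We may assume $\rho(KT)>0$. Choose $h,\lambda,\lambda'$ with $|h|\ge\rho(KT)/2$ and $[0,KT]\subset I(h,\lambda,\lambda')$. Some open subinterval of length $4T$ consists of regular times. On it, each coordinate $f$ of $(q,q')$ has monotone $\dot f$ and $\ddot f$. Also $|f|\le B$, where $B$ depends only on $X$.

On one side of any given time, a monotone derivative keeps its sign and does not decrease in absolute value. This gives $|\dot f|\le2B/T$ on the middle interval of length $2T$. The same argument applied to $\dot f$ gives $|\ddot f|\le8B/T^2$ on the middle interval of length $T$.

After a time shift, $q$ and $q'$ are motions on $[0,T]$ with the required bounds. They have equal measurements, and their tilts differ by $|h|$. Any estimator errs by at least $|h|/2$ on one of them. ∎

### B. Chains of unsensed hinges

Consider now one IMU on the last link of a serial chain of $n$ hinges attached to the ground. The geometry is known, the hinges have no encoders, and consecutive axes are distinct lines. We write $u_j$ for the unit direction of axis $j$ and $\theta_j$ for its angle. Set
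$$
\Gamma_Q=\{x : (Q,x)=G(q')G(q)^{-1}\text{ for some } q,q'\}.
$$
Condition (6) now reads $x(t)\in\Gamma_Q$. Moving the world origin only translates each set $\Gamma_Q$. Joints with encoders between the last hinge and the IMU cancel in $G(q')G(q)^{-1}$. The results below therefore also hold when the chain carries a non-rigid robot, as the pivot does in [1].

**Theorem 2.** *Suppose that the hinges turn freely.*

1. *If the axes are all concurrent, or all vertical, or if $n=2$ and they are not parallel, then $\rho\equiv0$.*
2. *Every other chain with $n\ne3$ is slow of order $2$.*
3. *Item 2 remains true when each hinge is restricted to any closed interval of positive length, provided the first two axes are not both vertical.*

*Proof.* 1) If the axes meet at the origin, then $\Gamma_Q\subset\{0\}$, and (5) gives $Qe_z=e_z$. This includes $n=1$. If the axes are vertical, $\Gamma_Q$ is empty unless $Qe_z=e_z$.

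For two nonparallel axes, put the origin at the foot of their common normal on axis 1. The other foot is $a\,u_1\times u_2$ for a constant $a$, and it is fixed in the last link. Since $u_2'=Qu_2$, we get
$$
x=a(u_1-Qu_1)\times u_2',\qquad (u_1-Qu_1)\cdot u_2'=0 .
$$
So $\|x\|$ is constant on $\Gamma_Q$. A polynomial curve of constant norm is constant, and again $Qe_z=e_z$.

2) The upper bound is in Theorem 1. For the lower bound it suffices to find $\ell>0$ and a continuous family $Q_s$ with $Q_0=I$ such that, for all small $s>0$,
$$
Q_se_z\ne e_z\quad\text{and}\quad\Gamma_{Q_s}\text{ contains a segment of length }\ell\text{ parallel to }Q_se_z-e_z. \tag{9}
$$
Indeed, for large $T$ we can choose $s$ with gap $2\ell/(g_0T^2)$. An arc starting at rest from one end of the segment reaches the other end at time $T$, so $\rho(T)\ge2\ell/(g_0T^2)$. In proving (9) we may freeze any hinges.

*A construction with circles.* Suppose that a point of the last link can be placed anywhere on a fixed circular arc $\mathcal C$, both with an orientation $R$ and with the orientations $Q_sR$. With the origin at the centre of the circle, $\Gamma_{Q_s}\supset\mathcal C-Q_s\mathcal C$. This gives (9) in two situations.

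(a) *The circle is not horizontal and $Q_s$ turns about its normal.* For small $s$, the set $\mathcal C-Q_s\mathcal C$ contains a fixed disc in the plane of the circle. The nonzero vector $Q_se_z-e_z$ lies in that plane.

(b) *The circle is horizontal, $Q_se_z\ne e_z$, and either $\mathcal C$ is the whole circle or $Q_s$ turns about the radius through its midpoint.* Then $Q_s\mathcal C=\tilde Q\mathcal C$, where $\tilde Q$ turns about a horizontal unit vector $b$ and $\tilde Qe_z=Q_se_z$. The arc contains $P(\theta)=r(\cos\theta\,b+\sin\theta\,e_z\times b)$ for $\theta$ in a fixed neighbourhood of $0$. The points
$$
P(\theta)-\tilde QP(-\theta)=r\sin\theta\,(e_z+\tilde Qe_z)\times b
$$
fill a segment parallel to $\tilde Qe_z-e_z$, whose length is bounded below.

*Case 1: two consecutive axes are parallel.* If they are not vertical in some configuration, freeze the other hinges there. Then (a) applies to a point on the second of these axes.

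Otherwise all earlier axes are vertical too, so the first two axes are vertical. Keep these two hinges and the first nonvertical one. With $\theta_1+\theta_2$ fixed, the nonvertical axis translates along a whole horizontal circle. Apply (b) to a point on that axis, with $Q_s$ turning about its direction.

In the remaining cases no consecutive axes are parallel and $n\ge4$. Some four consecutive axes are not concurrent, since otherwise all would be. Freeze the other hinges and number these four from 1 to 4.

*Case 2: axes 2, 3, 4 meet at a point $P$.* Then $P$ is off axis 1 and moves on a circle about it. Near a configuration where $u_2,u_3,u_4$ are independent, the last three hinges produce every nearby orientation without moving $P$. So (a) or (b) applies.

*Case 3: axes 2, 3, 4 are not concurrent.* We show that $\Gamma_Q$ contains a fixed ball for all $Q$ near $I$, which implies (9).

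Write the unit twists $\zeta_j=(u_j,m_j)$ of the axes, where $m_j$ is the moment, in the frame of the link between hinges 2 and 3. Then $\zeta_2,\zeta_3$ are constant, while $\zeta_1$ and $\zeta_4$ are trigonometric polynomials of degree one in $\theta_2$ and $\theta_3$ respectively. Put $b=u_2\times u_3$. For suitable origins of the angles we have, modulo $\zeta_2$ and $\zeta_3$,
$$
\zeta_1\equiv k_1\sin\theta_2\,(b,A(\theta_2)),\qquad \zeta_4\equiv k_4\sin\theta_3\,(b,B(\theta_3)),
$$
with nonzero constants $k_1,k_4$. Where the sines do not vanish, there is thus a smooth field $Y$ of joint velocities that translates the last link with velocity $v=A(\theta_2)-B(\theta_3)$.

We claim that no identity $(v\cdot u_1)^2=k\,v\cdot v$, with $k$ constant, holds on an open set. Such an identity would extend to complex $\theta_2$. As $\theta_2\to\mathrm i\infty$, the vector $A$ has a finite limit $A_\infty$. Meanwhile $u_1$ tends to infinity along a complex direction $E$ whose real and imaginary parts span $u_2^\perp$. Hence $(A_\infty-B(\theta_3))\cdot E=0$, and any two values of $B$ differ by a multiple of $u_2$.

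If $B_0$ is one such value, all the twists $\zeta_4(\theta_3)$ lie in
$$
W=\operatorname{span}\{\zeta_2,\ \zeta_3,\ (b,B_0),\ (0,u_2)\}.
$$
The only pure translations in $W$ are along $u_2$. With the origin on axis 3, the mean of $\zeta_4$ over $\theta_3$ is $(u_3\cdot u_4)\zeta_3+(m_4\cdot u_3)(0,u_3)$. Therefore $m_4\cdot u_3=0$, which means that axes 3 and 4 meet.

Take their common point as the origin. Then $\zeta_3$ and the $\zeta_4(\theta_3)$ span all twists $(\omega,0)$, so $(0,m_2)\in W$. Since $m_2\perp u_2$, we get $m_2=0$. Thus axis 2 passes through the same point, a contradiction. The claim follows.

By the claim, there is a configuration where $v\ne0$ and $(v\cdot u_1)^2/\|v\|^2$ has nonzero differential. From now on express $v$ in the world frame, where changing $\theta_1$ turns it about $u_1$. At this configuration, $v$ and its partial derivatives span $\mathbb R^3$.

The flow $\Phi_s$ of $Y$ preserves the orientation, and
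$$
p(\Phi_sq)-p(q)=sV(q,s),\qquad V(q,0)=v(q),
$$
with $V$ smooth. So the map $(q,s)\mapsto sV(q,s)$ has rank 3 for small $s\ne0$. The orientation map also has rank 3, because $u_2,u_3,u_4$ are independent. Hence $(q,q')\mapsto G(q')G(q)^{-1}$ is a submersion at $(q,\Phi_sq)$, where its rotation part is $I$. Its image contains a neighbourhood of some $(I,x_0)$, as required.

3) The only step that uses full turns is the second part of Case 1, where the first two axes are vertical. All other steps take place in an arbitrarily small neighbourhood of a configuration that can be chosen in a dense set. ∎

### C. Three hinges

Consider three hinges with no two consecutive axes parallel, and put $c_j=u_j\cdot u_{j+1}$. Let $a_j\,u_j\times u_{j+1}$ be the common normal from axis $j$ to axis $j+1$. Let $d\,u_2$ join the feet of the two normals on axis 2. With the origin at the foot on axis 1, the foot on axis 3 is
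$$
\varphi(u_1,u_2,u_3)=a_1\,u_1\times u_2+d\,u_2+a_2\,u_2\times u_3 .
$$

**Theorem 3.** *If no two consecutive axes are parallel and*
$$
a_2\,d\,c_1c_2\,(c_1^2-c_2^2)\ne0, \tag{10}
$$
*then $\rho\equiv0$, for every placement of the first axis.*

Condition (10) says that the last two axes are skew, that the two feet on axis 2 are distinct, and that the two angles between consecutive axes are unequal and not right. It holds on an open dense set of chains.

*Proof.* Suppose that an arc with $Qe_z\ne e_z$ satisfies $x(t)\in\Gamma_Q$ on an interval. For two configurations realizing $x(t)$ we have $u_3'=Qu_3$. Put
$$
(w_1,\dots,w_5)=(u_1,\ u_2',\ u_3',\ Qu_2,\ Qu_1).
$$
The real vectors $w_1,w_5$ do not depend on $t$, and
$$
\begin{gathered}
w_j\cdot w_j=1,\qquad w_1\cdot w_2=w_5\cdot w_4=c_1,\qquad w_2\cdot w_3=w_4\cdot w_3=c_2,\\
x(t)=\varphi-\tilde\varphi,\qquad\varphi=\varphi(w_1,w_2,w_3),\qquad\tilde\varphi=\varphi(w_5,w_4,w_3).
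\end{gathered} \tag{11}
$$
Moreover $c=w_1\cdot w_3$ satisfies $c^2\ne1$, because $c_1^2\ne c_2^2$.

*Step 1: passing to infinity.* Add the equation $z(1-c^2)=1$ to (11). The resulting polynomial system in $(w_2,w_3,w_4,z)$ is solvable for infinitely many $t$. It therefore has a solution in the algebraically closed field of complex Puiseux series in $1/t$. Otherwise the Nullstellensatz over $\mathbb C(t)$ would exclude all but finitely many $t$.

We work with this solution from now on. Dot and cross products are extended bilinearly. The words "bounded" and "limit" and the symbols $O$ and $\sim$ refer to leading terms as $t\to\infty$. By (5), the leading coefficient of $x$ is real and nonzero, so
$$
x=O(t^2),\qquad x\cdot x\text{ has degree }4. \tag{12}
$$

The leading coefficient $E$ of an unbounded unit vector is isotropic, meaning $E\cdot E=0$. Two orthogonal isotropic vectors in $\mathbb C^3$ are proportional. A nonzero isotropic vector cannot be orthogonal to two independent real vectors.

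*Step 2: the case $w_5=\epsilon w_1$ with $\epsilon=\pm1$.* Let $\Delta=\det(w_1,w_2,w_3)$ and $\tilde\Delta=\det(w_5,w_4,w_3)$. Gram determinants give
$$
\Delta^2=1-c_1^2-c_2^2+2c_1c_2c-c^2,\qquad \Delta^2-\tilde\Delta^2=2(1-\epsilon)c_1c_2c. \tag{13}
$$
Direct expansion gives
$$
\begin{gathered}
\varphi\cdot w_1=dc_1+a_2\Delta,\qquad \varphi\cdot w_3=dc_2+a_1\Delta,\\
\varphi\cdot(w_1\times w_3)=a_1(c_2-cc_1)+a_2(c_1-cc_2)-d\Delta .
\end{gathered}
$$
The same formulas hold for $\tilde\varphi$ with $w_5,\epsilon c,\tilde\Delta$ in place of $w_1,c,\Delta$. So the scalars $X_1=x\cdot w_1$, $X_3=x\cdot w_3$ and $X_0=x\cdot(w_1\times w_3)$ are affine in $c,\Delta,\tilde\Delta$. They satisfy
$$
(1-c^2)\,x\cdot x=X_0^2+X_1^2+X_3^2-2cX_1X_3. \tag{14}
$$
If $c$ is unbounded, then every $X_j$ is $O(c)$. Equation (14) gives $x\cdot x=O(1)+O(X_1)=O(t^2)$, contrary to (12).

So $c$ is bounded, and the real polynomial $X_1$ is constant. Since $a_2\ne0$, the quantity $D=\Delta-\epsilon\tilde\Delta$ is a real constant. There are three possibilities.

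- If $D\ne0$, the second equation in (13) makes $\Delta$ a real affine function of $c$. The first is then a nontrivial quadratic equation for $c$, so $c$ is constant.
- If $D=0$ and $\epsilon=-1$, then $c=0$, because $c_1c_2\ne0$.
- If $D=0$ and $\epsilon=1$, then $\Delta=\tilde\Delta$ and all $X_j$ vanish.

In each case (14) makes $x\cdot x$ constant, contrary to (12). We may therefore assume that $w_1$ and $w_5$ are independent.

*Step 3: both $w_2$ and $w_4$ are unbounded.* We use bases $(E,F,H)$ with $E\cdot F=H\cdot H=1$ and all other products zero. Let $\iota=\det(E,F,H)=\pm\mathrm i$. In coordinates $z=z^EE+z^FF+z^HH$,
$$
\begin{aligned}
z\cdot y&=z^Ey^F+z^Fy^E+z^Hy^H,\\
z\times y&=\iota\big[(z^Hy^E-z^Ey^H)E+(z^Fy^H-z^Hy^F)F+(z^Ey^F-z^Fy^E)H\big].
\end{aligned} \tag{15}
$$
Every bounded unit vector $H$ belongs to a bounded basis of this kind. To obtain one, reflect a constant basis along $H\pm e_z$, choosing the sign so that $1\pm H\cdot e_z$ has a nonzero limit.

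Suppose that $w_4$ is bounded. Let $(z_1,\dots,z_4)$ be $(w_1,\dots,w_4)$ or its reverse, chosen so that $z_3=O(z_2)$. Then $z_1,z_4$ are bounded, and $z_2$ is unbounded because $x$ is. Take $H=z_1$. Both $z_2^H$ and $z_2^Ez_2^F$ are constant. After exchanging $E$ and $F$ if necessary, $z_2^E$ is unbounded and $z_2^F=O(1/z_2^E)$.

It follows that $z_2^Fz_3^E$ is bounded. Since $z_2\cdot z_3$ is constant,
$$
z_2^Ez_3^F=O(1)+O(z_3^H).
$$
The same bound holds for $z_3^Ez_3^F$, so $z_3\cdot z_3=1$ forces $z_3^H$ to be bounded. Hence $z_2^Ez_3^F$ and $z_3^F$ are bounded. Since $z_3\cdot z_4$ is constant, $z_3^Ez_4^F$ is bounded too.

By (15), every $z_j$ and every $z_j\times z_{j+1}$ has bounded $F$ and $H$ coordinates, and so does $w_4\times w_5$. Thus $x^F$ and $x^H$ are bounded and $x\cdot x=O(t^2)$, contrary to (12). So $w_4$ is unbounded, and by symmetry so is $w_2$.

*Step 4: an adapted constant basis.* The leading coefficients of $w_2$ and $w_4$ are isotropic and orthogonal to $w_1$ and $w_5$ respectively. They are therefore not proportional, and we can scale them to vectors $E,F$ with $E\cdot F=1$.

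If $w_3$ were unbounded, its leading coefficient would be isotropic and orthogonal to both $E$ and $F$, which is impossible. So $w_3$ has a limit $H$, which is a unit vector orthogonal to $E$ and $F$.

From $w_1\cdot E=0$ we get $w_1^F=0$ and $w_1^H=\pm1$, and similarly for $w_5$. Reversing $w_1$ changes only the signs of $a_1,c_1$ in $\varphi$, and reversing $w_5$ does the same in $\tilde\varphi$. These signs will not affect (17) below, so we assume
$$
w_1=H+\kappa E,\qquad w_5=H+\tilde\kappa F .
$$
Here $\kappa\tilde\kappa=w_1\cdot w_5-1\ne0$.

The vector $H$ is not a complex multiple of a real vector. If it were, it would be a real unit vector, and $w_1\cdot H=1$ would give $\kappa=0$. So the real vectors orthogonal to $H$ form a line, spanned by
$$
w_1-w_5=\kappa E-\tilde\kappa F. \tag{16}
$$

*Step 5: expansion.* Put $\xi=w_2^F$ and $\tilde\xi=w_4^E$. Then $w_2^H=c_1-\kappa\xi$, and $w_2\cdot w_2=1$ becomes
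$$
\xi\,(2w_2^E-2c_1\kappa+\kappa^2\xi)=1-c_1^2\ne0 .
$$
Since $w_2^E$ is the dominant coordinate of $w_2$, we get $\xi\to0$ and $w_2^E\sim(1-c_1^2)/(2\xi)$. The equation $w_2\cdot w_3=c_2$ then gives $w_3^F=O(\xi)$. In the same way $\tilde\xi\to0$, $w_4^F\sim(1-c_1^2)/(2\tilde\xi)$ and $w_3^E=O(\tilde\xi)$. Consequently
$$
w_3^H=1+O(\xi\tilde\xi),\qquad w_2^Ew_3^F=c_2-c_1+\kappa\xi+O(\xi\tilde\xi).
$$
Substituting in (15) yields
$$
\varphi^E=\alpha\,w_2^E+O(1),\qquad\varphi^F=O(1),\qquad\varphi^H=\text{const}-\beta\kappa\xi+O(\xi\tilde\xi),
$$
where $\alpha=d-\iota a_2+\iota a_1$ and $\beta=d-\iota a_2-\iota a_1$.

For $\tilde\varphi$ the roles of $E$ and $F$ are exchanged, which reverses $\iota$. Hence
$$
\tilde\varphi^F=\tilde\alpha\,w_4^F+O(1),\qquad\tilde\varphi^E=O(1),\qquad\tilde\varphi^H=\text{const}-\tilde\beta\tilde\kappa\tilde\xi+O(\xi\tilde\xi),
$$
and the coefficients satisfy
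$$
\alpha\beta=(d-\iota a_2)^2+a_1^2,\qquad\tilde\alpha\tilde\beta=(d+\iota a_2)^2+a_1^2. \tag{17}
$$

The polynomial $x^H=\varphi^H-\tilde\varphi^H$ is bounded, so it is constant. This has two consequences. First,
$$
\beta\kappa\xi-\tilde\beta\tilde\kappa\tilde\xi=O(\xi\tilde\xi). \tag{18}
$$
Second, the real leading coefficient of $x$ is orthogonal to $H$, so it is a multiple of (16). Thus $x^E/\kappa\sim-x^F/\tilde\kappa$, and both sides are unbounded. It follows that $\alpha,\tilde\alpha\ne0$ and
$$
\frac{\tilde\kappa\tilde\xi}{\kappa\xi}\to\frac{\tilde\alpha}{\alpha}.
$$
Dividing (18) by $\kappa\xi$ and taking the limit gives $\alpha\beta=\tilde\alpha\tilde\beta$. By (17) this means $a_2d=0$, contrary to (10). ∎

## V. Examples

*A pivot at an unknown place.* In the setting of [1], let ${}^cR_s$ and ${}^cp_s$ be the orientation and position of the IMU in the control frame, as given by the encoders. Suppose that the fixed pivot lies at an unknown constant position $-\lambda$ in that frame. For $k=0,\dots,4$, equation (3) becomes
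$$
U_k\,{}^cR_{s,k}^T(\lambda+{}^cp_{s,k})=b+\tau_kv+r_k-\tfrac12g_0\tau_k^2\gamma ,
$$
where $b,v$ are the current position and velocity expressed in the IMU axes. This system is linear in $(\lambda,b,v,\gamma)$.

For the difference of two solutions, the left side has the same norm at all five times. The squared norm of the right side is a polynomial of degree at most 4 in $\tau_k$, so it is constant. Its leading coefficient shows that the two values of $\gamma$ agree. Five samples and a linear solve therefore give the exact tilt on every motion, even when $\lambda$ itself cannot be determined.

*A pivot and an unsensed knee.* Add to the system of [1], right after the pivot, one unsensed hinge whose axis misses the pivot. The pivot can imitate three concurrent hinges whose first axis is not vertical. By Theorem 2 the mechanism is slow of order 2, however small the positive ranges of the joints.

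*Two pivots with an IMU on each link.* Let two free ball joints lie at the origin and at a point $P$ with $\|P\|=l>0$. Fix a rotation $Q_1\ne I$ about $e_z$, and take $Q_2$ near $I$. Then $x_1=0$ and $x_2=(Q_1-Q_2)P$.

As $P$ runs over its sphere, $x_2$ fills a disc whose radius is bounded below. The plane of this disc contains $Q_2e_z-e_z=-(Q_1-Q_2)e_z$. The argument following (9) applies, so the mechanism is slow of order 2 even though every link has its own IMU.

## VI. Discussion and conclusion

Tilt observers with global or almost global guarantees usually start from a velocity measurement [2], [3], [4]. The observer of [1] obtains that velocity from the pivot. Vigne et al. extend this kinematic approach to several flexibilities by using several IMUs [5], [6]. Theorem 3 shows that a measured velocity is not needed for exact recovery. Theorem 2 shows that, among chains of four or more hinges that can tilt, the pivot is the only one that allows it.

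In inertial motion capture, Kok et al. [7] give conditions on the motion for the observability of relative orientation, with an IMU on each segment. Eckhoff et al. [8] do so for a double hinge whose middle segment has no sensor. Those works concern floating chains. To our knowledge, the worst-case alternative of Theorem 1 and the threshold between three and four hinges are new.

The estimator itself is assembled from known parts. These are IMU preintegration [10] and optimization under joint constraints [8], [9]. The linear system of Section V resembles the closed-form solutions of visual-inertial estimation [11]. The upper bound of order $T^{-2}$ is the familiar effect of averaging the accelerometer in a frame stabilized by the gyrometer, as in [12]. Theorem 1 adds that a fixed number of samples matches the order achievable by any estimator.

The study of linkages through their complex points at infinity comes from the bond theory of Hegedüs, Schicho and Schröcker [15]. It has produced necessary conditions for the mobility of six-hinge loops [16], and of five-joint loops with sliders [17], [18]. The bisector direction (16) has a counterpart in [18] for loops with four hinges and a slider. Our loop has five hinges and a parabolic translation, and the proof does not rely on those results.

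Several limits remain. The minimization (4) is nonconvex in general, and we give no bound on its cost or on the exponent $\sigma$. We have not classified the three-hinge chains excluded from Theorem 3. Both behaviours occur among them, since concurrent axes are exact and two consecutive parallel nonvertical axes are slow. Sensor biases are not estimated, and they enter only as data errors in Theorem 1. Finally, the lower bounds allow every kinematically possible motion. For a slow mechanism, a faster uniform guarantee therefore needs more information, such as another sensor, a condition on the motion, or the dynamic model proposed at the end of [1].
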